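\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\la}{\lessapprox}
\newcommand{\ga}{\gtrapprox}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\cQ}{\mathcal{Q}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Coreset Bounds for Euclidean $(k,z)$-Clustering\\ for Every Power and Every Dimension}
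\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Huang, Li, and Xu recently showed that the optimal coreset size for Euclidean $(k,z)$-clustering in unrestricted dimension is $\widetilde\Theta(\min\{k^{(2z+2)/(z+2)}\eps^{-2},k\eps^{-z-2}\})$. We determine the optimal size in each space $\R^d$. Our bounds hold for every fixed $z\ge1$ and all $k\ge2$, $d\ge1$, and $0<\eps<1$. They match up to a factor that is polylogarithmic in $k/\eps$ and does not depend on $d$.

For $z>2$ and $d\gtrsim\log(1/\eps)$, the optimal size is the minimum of the dimension-free bound, $kd\eps^{-z}$, and a new term $k^{2-2/z}d^{2/z}\eps^{-2}$. For fixed $d\ge3$ and large $k$, it is $k\eps^{-e(d,z)}$. The exponent has four branches, which meet where $(d-1)(1-2/z)$ equals $0$, $2$, and $4$.

The lower bound places distant centers so that their Voronoi diagram has many sharp walls, and moves these walls through random data. The upper bound shifts weight inside small groups of points on which a typical cost function is almost affine. It also uses the fact that distances to far centers are determined by their values on a sphere.
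\end{abstract}

\tableofcontents

\section{Introduction}

We determine how the optimal coreset size for Euclidean clustering depends on the dimension. The power $z\ge1$ is fixed throughout.\footnote{Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $z$. Tildes hide powers of $\log(2k/\eps)$ whose exponents depend only on $z$. Logarithms are in base two.}

\paragraph{$(k,z)$-clustering.}
A dataset is a finite set $X\subseteq\R^d$ with weights $u_p>0$. A \emph{query} is a set $C\subseteq\R^d$ of $k$ centers, and its cost is
\[
\cost_z(X,C)=\sum_{p\in X}u_pf_C(p),\qquad f_C(p)=\dist(p,C)^z=\min_{c\in C}|p-c|^z.
\]
This is $k$-median for $z=1$ and $k$-means for $z=2$. We also allow queries with fewer centers, since remote centers can be added without changing any cost.

\paragraph{Coresets.}
A coreset stands in for the dataset on all queries at once~\cite{HM04,FL11}.

\begin{definition}[Coreset]
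An $\eps$-coreset of $X$ is a subset $S\subseteq X$ with new nonnegative weights such that $|\cost_z(S,C)-\cost_z(X,C)|\le\eps\cost_z(X,C)$ for all queries $C$. Let $\mathsf S_z(k,d,\eps)$ be the least $t$ such that every dataset in $\R^d$ has an $\eps$-coreset of at most $t$ points.
\end{definition}

\paragraph{Coreset sizes.}
In unrestricted dimension the optimal size is $\widetilde\Theta(\mathsf U)$, where
\[
\mathsf U=\min\bigl\{k^{\frac{2z+2}{z+2}}\eps^{-2},\ k\eps^{-z-2}\bigr\}.
\]
The upper bounds are from~\cite{CLSS22,CLSSS22,HLW24}. Huang, Li, and Wu~\cite{HLW24} proved the lower bound for $\eps\gtrsim k^{-1/(z+2)}$. Hu, Huang, Li, and Xu~\cite[Theorem~1.2 and Corollary~1.3]{HHLX26} extended it to all $\eps$. Their construction uses $\widetilde\Omega(k)$ dimensions.

For a prescribed dimension, the known upper bounds are $\widetilde O(kd\eps^{-\max\{2,z\}})$~\cite{FL11,CSS21} and, for $z\ge2$, $\widetilde O(k^{2-2/z}d\eps^{-2})$. The latter is the doubling-metric bound of~\cite{HHLX26} applied to $\R^d$. Huang, Huang, Huang, and Wu~\cite{HHHW23} settled $k$-median on the line, proved a lower bound of $\Omega(kd+k/\eps)$ for $k\ge2$ and $d\lesssim\eps^{-2}$, and asked for the tight size of $k$-median coresets in small dimension. We consider their question for all powers and all dimensions.

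\begin{quote}
\textbf{Problem 1.} \emph{For fixed $z\ge1$, what is $\mathsf S_z(k,d,\eps)$ as a function of $k$, $d$, and $\eps$?}
\end{quote}

\subsection{Our Contributions}

We solve Problem~1, up to polylogarithmic factors, for all $k\ge2$. The answer is a maximum over one parameter $m$. In the hard queries, one cluster in every $m$ is served from a distance $m^{1/z}$ times its radius.

Let $d\ge2$ and $0<\eps\le1$. For real $m\ge1$ put
\[
s_m=m^{-1/(d-1)},\qquad D_m=\min\{d,\ m^{2/z},\ k/m\}.
\]
Call $m$ \emph{$\eps$-admissible} if $1\le m\le k$ and $s_m^2m^{-1/z}\ge\eps$. Define
\begin{align*}
N_m&=\min\Bigl\{\bigl(m^{1-\frac2z}\eps^{-2}\bigr)^{\frac d{d+3}},\ \bigl(m^{1-\frac2z-\frac2{d-1}}\eps^{-2}\bigr)^{\frac d{d+2}},\ m^{1-\frac2z-\frac4{d-1}}\eps^{-2}\Bigr\},\\
\Psi(\eps)&=\eps^{-1}+\max\{D_mN_m:\ m\text{ is $\eps$-admissible}\}.
\end{align*}

\begin{theorem}[Optimal coreset size in every dimension]\label{thm:main}
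Fix a real $z\ge1$. For all integers $k\ge2$ and $d\ge2$ and all $0<\eps<1$,
\[
\mathsf S_z(k,d,\eps)=\widetilde\Theta\bigl(k\Psi(\eps)\bigr).
\]
For $d\in\{1,2\}$ the optimal size is $\widetilde\Theta(k/\eps)$. The hidden factors do not depend on $d$.
\end{theorem}

The lower bounds hold even if coreset weights may be negative. The formula does not apply to $k=1$, where smaller coresets exist~\cite{HHHW23}. The next two corollaries make the formula explicit at the two ends of the range of $d$; see also Table~\ref{tab:bounds}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Range}&\textbf{Upper bound from \cite{CSS21,HLW24,HHLX26}}&\textbf{This work (tight)}\\\hline
$d\ge\log(2/\eps)$, $z>2$&$\min\{\mathsf U,\,kd\eps^{-z},\,k^{2-2/z}d\eps^{-2}\}$&$\min\{\mathsf U,\,kd\eps^{-z},\,k^{2-2/z}d^{2/z}\eps^{-2}\}$\\\hline
$d\ge\log(2/\eps)$, $z\le2$&$\min\{\mathsf U,\,kd\eps^{-2}\}$&$\min\{\mathsf U,\,kd^{z/2}\eps^{-2}\}$\\\hline
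fixed $d\ge3$, $k\ge\eps^{-z}$&$k\eps^{-\max\{2,z\}}$&$k\eps^{-e(d,z)}$\\\hline
\end{tabular}
\caption{Coreset sizes for $k\ge2$, with polylogarithmic factors omitted.}\label{tab:bounds}
\end{table}

\begin{corollary}[At least logarithmic dimension]\label{cor:high}
If $k\ge2$ and $d\ge\log(2/\eps)$, then
\[
\mathsf S_z(k,d,\eps)=
\begin{cases}
\widetilde\Theta\bigl(\min\{\mathsf U,\ kd^{z/2}\eps^{-2}\}\bigr),&1\le z\le2,\\
\widetilde\Theta\bigl(\min\{\mathsf U,\ kd\eps^{-z},\ k^{2-2/z}d^{2/z}\eps^{-2}\}\bigr),&z\ge2.
\end{cases}
\]
\end{corollary}

Indeed, in this range $N_m\asymp m^{1-2/z}\eps^{-2}$, and the largest admissible $m$ is of order $\min\{k,\eps^{-z}\}$. It remains to maximize $\min\{dm^{1-2/z},m,km^{-2/z}\}$. Letting $d\to\infty$ recovers the Euclidean theorem of~\cite{HHLX26} for $k\ge2$. The corollary also shows that their bound is already attained at $d\asymp\log(2/\eps)+\min\{k^{2/(z+2)},\eps^{-2}\}$.

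\begin{corollary}[Fixed dimension]\label{cor:fixed}
Fix $d\ge3$ and put $\beta=(d-1)(1-2/z)$. If $k\ge\eps^{-z}$, then $\mathsf S_z(k,d,\eps)=\widetilde\Theta(k\eps^{-e(d,z)})$, where
\[
e(d,z)=\begin{cases}
2d/(d+3),&\beta\le0,\\
2d/(d+3-\beta/2),&0\le\beta\le2,\\
2d/(d+4-\beta),&2\le\beta\le4,\\
2(d-1)/(d+3-\beta),&\beta\ge4.
\end{cases}
\]
\end{corollary}

To derive this, note that $N_m$ is the unique solution $N$ of
\begin{equation}\label{eq:Nm}
\frac{m^{1-2/z}}{N}\min\{r^3,\ r^2s_m^2,\ s_m^4\}=\eps^2,\qquad r=N^{-1/d}.
\end{equation}
As $m$ grows, the three branches of $N_m$ apply in turn, with changes at $s_m^2=r$ and at $s_m=r$. Their exponents in $m$ have the signs of $\beta$, $\beta-2$, and $\beta-4$. So the maximum is at $m=1$, at one of the two changes, or at the largest admissible $m$. For example, $e(d,4)$ equals $8d/(3d+13)$ for $3\le d\le5$, then $4d/(d+9)$ for $5\le d\le9$, and $4(d-1)/(d+7)$ for $d\ge9$.

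Both proofs use the stability estimate
\begin{equation}\label{eq:stable}
\Psi(\eps/y)\le y^{O(1)}\Psi(\eps)\qquad(y\ge1).
\end{equation}
It holds because $\max\{1,m/y^z\}$ is $\eps$-admissible whenever $m$ is $(\eps/y)$-admissible, and all exponents in $D_mN_m$ are bounded.

\subsection{Technical Overview}

\paragraph{Revisiting the previous lower-bound construction.}
The instances of~\cite{HLW24,HHLX26} consist of many separated copies. A query serves most copies cheaply and spends its other centers on a few active copies, from distance $R$. One copy in every $R^z$ can be active without raising the order of the total cost. We keep this framework. For large $d$, a compressed version of the instance in~\cite{HHLX26} is optimal once the number of spheres per copy is decoupled from $R$. For small $d$, there is no room for orthogonal offsets, and we need a different instance.

\paragraph{Where the three branches come from.}
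Consider $N$ points at spacing $r=N^{-1/d}$ in a unit ball, served by $m$ distant centers. The Voronoi cells cross the ball as tubes of width $s=m^{-1/(d-1)}$. A coreset can integrate smooth functions very accurately, so errors arise at the walls between cells. Suppose the gradient of the distance jumps by $\theta$ at some walls. By semiconcavity, these walls have total area about $1/\theta$ at most. A center can be moved by about $s^2$ without displacing its neighbors, which shifts such a wall by $s^2/\theta$. A shift by $w\le r$ changes a fraction $w/\theta$ of the local second differences by $\theta w$. The resulting variance is $\theta w^3$, and its largest possible value is the minimum in~\eqref{eq:Nm}.

\paragraph{Lower bounds in small dimension.}
We realize the best $\theta$ by placing the centers on $1/\theta$ slightly displaced spheres. The effects of moving different centers overlap. We separate them with Markov's polynomial inequality, in the manner of~\cite{NS94}. Because distance functions have unit gradient, each effect has small Dirichlet energy. A random similarity then spreads this energy over many frequencies, as in the Fourier method of discrepancy theory~\cite{BC87}. This yields exponentially many weightings that queries can tell apart, and counting finishes the proof.

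\paragraph{Upper bounds.}
We repeatedly move weight inside small groups of points, in a way that preserves the integrals of affine functions. This extends the two-point summaries of~\cite{HHLX26}. The gap between a convex function and its tangent is nonnegative and linear in the function. Hence, for any distribution of queries, one averaged convex function shows where to find a good group. The minimax theorem then gives a distribution of groups that suits every query, much as reweighting does for low crossing numbers~\cite{CW89}. The exponent $d-1$ enters through chaining: on a ball far from all centers, the distance function is determined by its boundary values.

\subsection{Other Related Work}

\paragraph{Small dimension.}
Geometric constructions give sizes $\mathrm{poly}(k)\eps^{-O(d)}$~\cite{HK07}. Discrepancy gives sizes below $\eps^{-2}$ for a single center~\cite{BCJ22,HHHW23}. The exponent $2d/(d+3)$ is familiar from the approximation of zonoids in $\R^{d+1}$ by zonotopes~\cite{BLM89,Mat96}.

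\paragraph{Other summaries and objectives.}
Families of pairwise distinguishable datasets were used in~\cite{ZTHH24}, which gives lower bounds on the bit size of clustering sketches. For recent coreset bounds with outliers and with capacities, see~\cite{HLW26} and~\cite{PSSW26}.

\section{Lower bound in every dimension}\label{sec:lower}

This section proves the lower bound in Theorem~\ref{thm:main}. Let $0<\eps\le1$ and $L=\log(2k/\eps)$. We write $A\la B$ if $A\le L^{O(1)}B$, and $A\approx B$ if $A\la B\la A$. The standard inequalities we use are stated in Appendix~\ref{app}.

\subsection{From one copy to many copies}

\begin{definition}[Gadget]
Let $n,M\ge1$ be integers and let $R,H\ge1$. An \emph{$(n,M,R)$-gadget of capacity $H$} consists of a finite set $P\subseteq\R^d$ with $\log|P|\la1$, positive weights $\omega_p$, and a finite family $\mathcal U\subseteq[1,5]^P$ with $|\mathcal U|\ge2^H$, such that the following hold.
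\begin{itemize}
\item Some set of $n$ centers has $\omega$-cost $\la|P|$.
\item For distinct $u,u'\in\mathcal U$ there are sets $C,C'$ of at most $M$ centers, each of $\omega$-cost $\la R^z|P|$, with
\[
\sum_p\omega_p(u_p-u'_p)\bigl(f_C(p)-f_{C'}(p)\bigr)\ga\eps R^z|P|.
\]
\end{itemize}
\end{definition}

\begin{lemma}[Copying a gadget]\label{lem:copy}
Suppose such a gadget exists with $n\le k/2$, $M\le\max\{2,k/2\}$, and $M\la nR^z$. Then $\mathsf S_z(k,d,\eps')\ga kH/n$ for some $\eps'\approx\eps$.
\end{lemma}

\begin{proof}
Put $B=\lfloor k/(2n)\rfloor$ and $g=\min\{\lceil B/4\rceil,\max\{1,\lfloor k/(2M)\rfloor\}\}$. Then $gM+(B-g)n\le k$ and $B\la gR^z$. Let $X$ consist of $B$ translates of $P$. Place them so far apart that, in each of the finitely many queries below, every translate is served by its own centers. On $\R^X$ define the seminorm
\[
\|a\|=\sup_C\frac{|\sum_p\omega_pa_pf_C(p)|}{\sum_p\omega_pf_C(p)},
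\]
where $C$ ranges over queries of positive cost.

By the Gilbert--Varshamov bound, there is $\mathcal K\subseteq\mathcal U^B$ with $\log|\mathcal K|\gtrsim BH$ whose members pairwise differ in at least $\lceil B/4\rceil$ copies. Take distinct $u,u'\in\mathcal K$ and $g$ copies in which they differ. Form one query from the sets $C$ of these copies and another from the sets $C'$. In both queries, give every other copy its $n$ cheap centers. Both have $\omega$-cost $\la gR^z|P|$, and the other copies cancel in their difference. Hence $\|u-u'\|\ge20\eps'$ for a suitable $\eps'\approx\eps$ with $\eps'<1$.

An $\eps'$-coreset for the weights $\omega u$ has weights $\omega v$ with $\|v-u\|\le5\eps'$. The vectors $v$ obtained from different $u\in\mathcal K$ are $10\eps'$-separated and have seminorm at most $10$. By volume, a $t$-dimensional coordinate subspace contains at most $(3/\eps')^t$ of them. If all these coresets have at most $t\le|X|$ points, then $|\mathcal K|\le(3|X|/\eps')^t$. Thus $t\ga BH$.
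\end{proof}

The families $\mathcal U$ will come from the next lemma.

\begin{lemma}[Packing sign vectors]\label{lem:pack}
Let $F_1,F_2$ be seminorms on $\R^N$ with $F_1\le\Lambda\|\cdot\|_2$, and let $a$ be uniform in $\{-1,1\}^N$. Suppose that $\Delta:=\E F_1(a)\ge16\,\E F_2(a)$ and that $\Delta/\Lambda$ exceeds a large constant. Then there are $2^{\Omega(\Delta^2/\Lambda^2)}$ sign vectors, any two of which satisfy $F_1(a-a')-F_2(a-a')\ge\Delta/4$.
\end{lemma}

\begin{proof}
For fixed $a'$, symmetry and convexity give $\E F_1(a-a')\ge\Delta$. By Talagrand's inequality, $F_1(a-a')\le\Delta/2$ has probability $2^{-\Omega(\Delta^2/\Lambda^2)}$. At least half of all sign vectors satisfy $F_2\le\Delta/8$. Choose greedily among them.
\end{proof}

\subsection{A family of query center sets}\label{sec:queries}

Sections~\ref{sec:queries}--\ref{sec:walls} prove the following proposition.

\begin{proposition}[A gadget in small dimension]\label{prop:low}
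Let $2\le d\lesssim L$ and let $m$ be $\eps$-admissible. There is a $(1,M,10m^{1/z})$-gadget of capacity $\ga N_m$ with $M\le\max\{2,m/2\}$.
\end{proposition}

\paragraph{Parameters.}
We choose three large constants $c_1,c_2,c_3$, in this order. Unless we say otherwise, hidden factors do not depend on them. Put
\begin{gather*}
K=L^{c_1},\qquad N=\lceil L^{c_3}N_m\rceil,\qquad r=N^{-1/d},\qquad s=s_m,\\
w=L^{-c_2}\min\{r,s\},\qquad R=10m^{1/z},\qquad \eta=1/(100d).
\end{gather*}
We work in the shells $\Sigma_j=\{x:\ \bigl||x|-1\bigr|\le j\eta\}$ for $1/2\le j\le4$. Their volumes are all within constant factors of $V:=\vol\Sigma_2$.

For a set $C_0=\{q_1,q_2,\dots\}$ of centers, the \emph{excess} of $q_i$ at $x$ is $\ex_i(x)=|x-q_i|-\dist(x,C_0)$.

\begin{lemma}[Centers with many sharp walls]\label{lem:walls}
There are numbers $\theta\approx\min\{1,\max\{s,s^2/r\}\}$ and $\gamma\asymp\theta w$, and a set $C_0$ of at most $\max\{2,m/2\}$ centers with norms in $[R-1,R+1]$, with the following properties. Write $V_i=\{x\in\Sigma_4:\ex_i(x)\le\gamma\}$.
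\begin{enumerate}
\item[(a)] Every point lies in $\la1$ of the sets $V_i$.
\item[(b)] Every $V_i$ has volume $\la V/m$.
\item[(c)] Let $x$ be uniform in $\Sigma_1$, with nearest center $q_i$. Let $h$ be an independent, uniformly directed vector of any fixed length in $[w/2,2w]$. Then $\ex_i(x\pm h)\le\gamma/2$ always, and $\ex_i(x+h)\ga\theta w$ with probability $\ga w/\theta$.
\end{enumerate}
\end{lemma}

We prove the lemma in Section~\ref{sec:walls}. For large $c_3$, its parameters satisfy
\begin{equation}\label{eq:occupied}
Nw/(\theta m)\ge1.
\end{equation}
Indeed, at $N=m$ the left side of~\eqref{eq:Nm} is $s^4m^{-2/z}\ge\eps^2$. So $N_m\ge m$ and $N/m\ge L^{c_3}$. If $s\le r$, then $Ns/(\theta m)\approx N/m$. If $t:=s/r>1$, then $\theta\la(rt^2)^{1/4}$ and $N/m=t^{d-1}/r$, so $Nr/(\theta m)\ga t^{d-1}(rt^2)^{-1/4}\ge(N/m)^{1/4}$.

\paragraph{Moving the centers.}
Let $q_i'=q_i-\gamma q_i/|q_i|$. On $\Sigma_4$ we have $\gamma/2\le|x-q_i|-|x-q_i'|\le\gamma$. For a set $I$ of indices, obtain $C_I$ from $C_0$ by replacing $q_i$ with $q_i'$ for each $i\in I$. Define
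\[
\psi_i(x)=R^{1-z}\bigl(f_{C_0}(x)-|x-q_i'|^z\bigr)_+ .
\]
On $\Sigma_4$, the function $\psi_i$ vanishes outside $V_i$, satisfies $\psi_i\lesssim\gamma$, and
\begin{equation}\label{eq:max}
f_{C_0}-f_{C_I}=R^{z-1}\max_{i\in I}\psi_i,
\end{equation}
where an empty maximum is zero. Let $\chi:\R^d\to[0,1]$ be a $(1/\eta)$-Lipschitz function that equals one on $\Sigma_3$ and zero outside $\Sigma_4$. Put $\phi_i=\chi\psi_i$. Write $T_hf(x)=f(x+h)+f(x-h)-2f(x)$.

\begin{claim}[Effects of the moves]\label{clm:moves}
\leavevmode
\begin{enumerate}
\item[(i)] Every finitely supported signed measure $\alpha$ on $\Sigma_3$ satisfies
\[
\max_I|\alpha(f_{C_0}-f_{C_I})|\ga R^{z-1}\sum_i|\alpha(\phi_i)|.
\]
\item[(ii)] $\int|\nabla\phi_i|^2\la\gamma V/m$ for every $i$.
\item[(iii)] With $x,h,i$ as in Lemma~\ref{lem:walls}(c), $|T_h\phi_i(x)|\ga\theta w$ with probability $\ga w/\theta$.
\end{enumerate}
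\end{claim}

\begin{proof}
(i) Form $I$ by including each $i$ with $\alpha(\psi_i)>0$ independently with probability $t$. By Lemma~\ref{lem:walls}(a), $\E\,\alpha(\max_{i\in I}\psi_i)$ is a polynomial in $t$ of degree $\la1$. Its derivative at zero is $\sum_i\alpha(\psi_i)_+$. Apply Markov's polynomial inequality and~\eqref{eq:max}, and repeat for $-\alpha$.

(ii) Let $g=(\dist(\cdot,C_0)-|\cdot-q_i'|)_+$ and $e=\nabla|\cdot-q_i'|$. Almost everywhere on $\{g>0\}$ we have $\nabla g=e_0-e$ for a unit vector $e_0$. Therefore $|\nabla g|^2=-2\ip{\nabla g}{e}$ almost everywhere. Integration by parts gives
\[
\int\chi^2|\nabla g|^2=2\int g\,\operatorname{div}(\chi^2e)\lesssim d\gamma\vol V_i .
\]
Since $|\nabla\phi_i|\lesssim\chi|\nabla g|+d\gamma\mathbf 1_{V_i}$, the bound follows from Lemma~\ref{lem:walls}(b).

(iii) The excess of $q_i$ is at most $\gamma/2$ at $x$ and $x\pm h$. So $R^{z-1}\phi_i=f_{C_0}-|\cdot-q_i'|^z$ at all three points. The Hessians of $|\cdot-q_i|^z$ and $|\cdot-q_i'|^z$ have norm $O(R^{z-2})$. Hence
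\[
-R^{z-1}T_h\phi_i(x)=\sum_{\pm}\bigl(|x\pm h-q_i|^z-f_{C_0}(x\pm h)\bigr)+O(R^{z-2}w^2).
\]
Both summands are nonnegative. One of them is $\ga R^{z-1}\theta w$ with probability $\ga w/\theta$. The error term is negligible because $w\la L^{-c_2}\theta$.
\end{proof}

\subsection{Construction of the dataset and coreset error}

Choose $x_1,\dots,x_N$ independently and uniformly from $\Sigma_2$, and fix $h=we_1$. Let $P$ consist of the $3N$ points $x_j$ and $x_j\pm h$, with $\omega=1$. For $a\in\R^N$ put
\[
\alpha_a=\sum_ja_j(\delta_{x_j+h}+\delta_{x_j-h}-2\delta_{x_j}).
\]
A sign vector $a$ defines the weighting $3+\alpha_a\in[1,5]^P$.

Let $S(x)=\lambda Ox+y$ be a random similarity. Its parts are independent: $O$ is a Haar-distributed orthogonal matrix, $\lambda$ is uniform in $[1-\eta/4,1+\eta/4]$, and $y$ is uniform in the ball of radius $\eta/4$. Then $S\Sigma_2\supseteq\Sigma_1$, and $S(x+th)\in\Sigma_3$ for $x\in\Sigma_2$ and $|t|\le1$. For fixed such $x$ and $t$, the point $S(x+th)$ has density $O(1/V)$. Our center sets are $S^{-1}C_I$, and $f_{S^{-1}C}=\lambda^{-z}f_C\circ S$.

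Consider the Hilbert space of families $v=(v_i(S))_i$, with the norms
\[
\|v\|^2=\E_S\sum_iv_i(S)^2,\qquad \|v\|_1=\E_S\sum_i|v_i(S)|\le\sqrt{2m}\,\|v\|.
\]
Define
\[
\Phi(x)=\bigl(T_h(\phi_i\circ S)(x)\bigr)_i,\qquad Aa=\sum_ja_j\Phi(x_j),\qquad \sigma^2=\theta w^3.
\]
By Claim~\ref{clm:moves}(i), for every $a$ there are $S$ and $I$ with
\begin{equation}\label{eq:detect}
|\alpha_a(f_{S^{-1}C_0}-f_{S^{-1}C_I})|\ga R^{z-1}\|Aa\|_1 .
\end{equation}
Bounding a second difference by the integral of the gradient along its segment, and using Claim~\ref{clm:moves}(ii), we get
\begin{equation}\label{eq:energy}
\|\Phi(x)\|\la\sigma\quad\text{for all }x\in\Sigma_2,\qquad
\E_x|T_h(\phi_i\circ S)(x)|^2\la\sigma^2/m\quad\text{for all }i,S .
\end{equation}
Here $\E_x$ is the uniform average over $\Sigma_2$.

\paragraph{The response to random signs.}
Let $p_i(S)$ be the probability over $x$ that $|T_h(\phi_i\circ S)(x)|$ reaches the threshold of Claim~\ref{clm:moves}(iii). Since $S\Sigma_2\supseteq\Sigma_1$ and $Oh$ is uniformly directed, that claim gives $\E_S\sum_ip_i(S)\ga w/\theta$. By~\eqref{eq:energy}, $p_i(S)\la w/(\theta m)$. A binomial variable $Y$ with mean $\mu>0$ satisfies $\E\sqrt Y\ge\mu^{3/2}/(\E Y^2)^{1/2}\ge\mu/\sqrt{1+\mu}$. For random signs $a$ and random data, Khintchine's inequality and~\eqref{eq:occupied} now give
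\begin{equation}\label{eq:response}
\E\|Aa\|_1\ga\theta w\,\E_S\sum_i\frac{Np_i(S)}{\sqrt{1+Np_i(S)}}\ga\sigma\sqrt{mN}.
\end{equation}

\paragraph{Spreading the response over many directions.}
Split $\phi_i=\phi_i^{\lo}+\phi_i^{\hi}$ by cutting its Fourier transform at radius $\Xi=1/(Kw)$. Split $\Phi$ and $A$ accordingly. By Plancherel's theorem,
\begin{equation}\label{eq:lo}
\E_x\|\Phi^{\lo}(x)\|^2\lesssim\frac{w^4\Xi^2}{V}\sum_i\int|\nabla\phi_i|^2\la\frac{\sigma^2}{K^2}.
\end{equation}
Now let $b$ be supported on $\Sigma_2$, with $\E_xb(x)^2\le1$. The density of $y$ is $d^{O(d)}$, so Plancherel's theorem in $y$ gives
\[
\|\E_x\,b(x)\Phi^{\hi}(x)\|^2\le\frac{d^{O(d)}}{V^2}\sum_i\int_{|\xi|>\Xi}|\widehat\phi_i(\xi)|^2\ \E_{\lambda,O}\bigl|\widehat{T_hb}(\lambda O^{\mathsf T}\xi)\bigr|^2\,d\xi .
\]
For $|\xi|>\Xi$, the vector $\lambda O^{\mathsf T}\xi$ has density at most $d^{O(d)}\Xi^{-d}$. Also $\int|\widehat{T_hb}|^2\le16V$, and $\sum_i\int_{|\xi|>\Xi}|\widehat\phi_i|^2\la\gamma V\Xi^{-2}$. The right side is thus $\la d^{O(d)}(Kw)^dK^2\sigma^2$. Since $w^d\le L^{-c_2d}/N$, this is at most $\sigma^2/N$ for large $c_2$. By duality,
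\begin{equation}\label{eq:hi}
\E_x\ip{\Phi^{\hi}(x)}{v}^2\le\sigma^2\|v\|^2/N\qquad\text{for every }v.
\end{equation}
Wherever $\|\Phi^{\hi}(x)\|>2\|\Phi(x)\|$, redefine $\Phi^{\hi}(x)=0$ and $\Phi^{\lo}(x)=\Phi(x)$. This preserves~\eqref{eq:lo} and~\eqref{eq:hi}, and makes $\|\Phi^{\hi}(x)\|\la\sigma$ everywhere.

Let $\Gamma$ be the Gram matrix of the vectors $\Phi^{\hi}(x_j)$. Its diagonal entries are $\la\sigma^2$. By~\eqref{eq:hi}, its other entries have second moments $\la\sigma^4/N$. Hence $\E\operatorname{tr}\Gamma^2\la N\sigma^4$. Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue at most $K^2\sigma^2$. The other eigenvalues sum to at most $\operatorname{tr}\Gamma^2/(K\sigma)^2$. So $A_1=A^{\hi}\Pi$ and $A_2=A-A_1$ satisfy
\[
\|A_1a\|_1\le\sqrt{2m}\,K\sigma\|a\|_2,\qquad \E\|A_2a\|_1\la\sigma\sqrt{mN}/K .
\]

\paragraph{Completing the proof of Proposition~\ref{prop:low}.}
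Put $F_\ell(a)=\|A_\ell a\|_1$. For large $c_1$, \eqref{eq:response} lets us fix distinct data points such that $\E_aF_1(a)-16\,\E_aF_2(a)\ga\sigma\sqrt{mN}$.

From here on, hidden factors may depend on $c_1$. Lemma~\ref{lem:pack} applies with $\Delta^2/\Lambda^2\ga N$, which is large when $c_3$ is large. It gives a family $\mathcal U$ of weightings with $\log|\mathcal U|\ga N$. By~\eqref{eq:detect}, any two of them are separated by $\ga R^{z-1}\sigma\sqrt{mN}$.

Finally, let hidden factors depend on $c_2$ and $c_3$ too. The cases $s^2\ge r$, $s^2\le r\le s$, and $s\le r$ give $\sigma^2\approx r^3$, $r^2s^2$, and $s^4$, respectively. In each case this is the minimum in~\eqref{eq:Nm}. Therefore $R^{z-1}\sigma\sqrt{mN}\approx\eps R^z|P|$. One center at the origin has cost $O(|P|)$, and every $S^{-1}C_I$ has cost $O(R^z|P|)$. This is the required gadget.\qed

\subsection{Proof of Lemma~\ref{lem:walls}: spheres and walls}\label{sec:walls}

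\paragraph{Directions.}
We need an economical covering of the unit sphere, as in~\cite{Rog63}. We claim that there are an angle $\varphi\approx s$, with $\varphi\le\pi/2$, and a set $U$ of at most $\max\{2,m/10\}$ unit vectors such that:
\begin{itemize}
\item the caps of radius $\varphi$ around $U$ cover the sphere;
\item the caps of radius $(1+1/d)\varphi$ around $U$ have normalized measure $\la1/m$ and cover each point $\la1$ times;
\item distinct vectors of $U$ are at distance $\gtrsim\varphi/d$.
\end{itemize}
Let $c$ be a large constant. If $m\le L^c$, take $U=\{\pm e_1\}$ and $\varphi=\pi/2$. Otherwise choose $\varphi$ so that a cap of radius $\varphi$ has measure $L^c/(2m)$. This measure is $\Theta(\varphi)^{d-1}$, so $\varphi\approx s$. Changing the radius by a factor $1\pm O(1/d)$ changes the measure by a constant factor. Take a maximal $\varphi/(4d)$-separated set $U_0$ of directions; then $\log|U_0|\lesssim L^2$. Sample $\lfloor m/10\rfloor$ uniform directions. By Chernoff's bound, we may assume that every member of $U_0$ has a sample within angle $(1-1/(2d))\varphi$, and only $O(L^c)$ samples within angle $(1+2/d)\varphi$. Rounding the samples to $U_0$ gives $U$.

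\paragraph{Centers on one sphere.}
Let $q=o+R'u$, where $|o|\le2\eta$, $R\le R'\le R+1$, and $|u|=1$. For $x\in\Sigma_4$, the distance $|x-q|$ is a function of the angle $t$ between $u$ and $x-o$, and
\begin{equation}\label{eq:sphere}
|x-q|=R'-|x-o|\ \text{ at }t=0,\qquad \partial_t|x-q|=\frac{R'|x-o|\sin t}{|x-q|}\asymp\sin t .
\end{equation}
Thus the best $u\in U$ gives distance $R'-|x-o|+O(\varphi^2)$. Any $u$ with $t>(1+1/d)\varphi$ is worse than the best by $\Omega(\varphi^2/d)$.

In both cases below, $\theta$ is independent of $c_2$ and $\theta\min\{r,s\}\la s^2$. We take $\gamma$ to be a large constant times $\theta w$. For large $c_2$, both $\gamma d/\varphi^2$ and $w/\varphi$ are then as small as we wish. Put $w'=w/(8\sqrt d)$. Besides (a) and (b), we verify two statements.
\begin{enumerate}
\item[(c1)] If two points of $\Sigma_2$ are within distance $2w$, their nearest centers are within distance $O(R\theta)$.
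\item[(c2)] For a fraction $\ga w/\theta$ of the points $x\in\Sigma_1$, there is a point $x'$ within distance $w'$ such that the nearest centers of $x$ and $x'$ are at distance $\ga R\theta$.
\end{enumerate}
Let $c'$ be a large constant.

\paragraph{Case 1: $\varphi\ge L^{-2c'}$.}
Here $s\approx1$. Take $\theta=1$ and $C_0=RU$. By~\eqref{eq:sphere}, each $V_i$ lies in the cone over a cap of radius $(1+1/d)\varphi$. This gives (a) and (b), and (c1) is trivial.

Distinct centers are at distance $\ga R$, and the Voronoi cells are convex cones. A uniformly random two-dimensional subspace almost surely lies in no single cell. Walk once around its unit circle in steps of a small angle $t$. Some step must change the cell. So a uniformly random pair of directions at angle $t$ lies in different cells with probability $\gtrsim t$. Taking $t=w'/2$ and $|x'|=|x|$ proves (c2).

\paragraph{Case 2: $\varphi<L^{-2c'}$.}
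Let $\theta$ be the point of $[L^{c'}\varphi,L^{-c'}]$ closest to $s^2/r$. For $|t|\le2$ put $o_t=-\eta te_1$ and $R_t=R+\eta t^2/2$. Define
\[
C_0=\{o_t+R_tu:\ u\in U,\ t\in\theta\mathbb Z,\ |u_1-t|\le2\theta\}.
\]
Then $|C_0|\le5|U|\le m/2$. We call $t$ the \emph{label} of the center $o_t+R_tu$.

For $x\in\Sigma_4$, let $v(x,t)=(x-o_t)/|x-o_t|$. The distance from $x$ to the sphere with label $t$ is $Q_x(t)=R_t-|x-o_t|$. We have
\[
Q_x'(t)=\eta\bigl(t-v_1(x,t)\bigr),\qquad \partial_tv=\eta\,\frac{e_1-v_1v}{|x-o_t|}.
\]
Hence $Q_x''/\eta\in[1-2\eta,1]$. The minimizer $t^*(x)$ of $Q_x$ satisfies $t^*=v_1(x,t^*)$. Implicit differentiation shows that $|\nabla t^*|\lesssim1$, and that $\partial t^*/\partial x_1\gtrsim1$ when $|x_1|\le0.9$.

If $t\in\theta\mathbb Z$ and $|t-t^*|\le\theta$, then the vector $u\in U$ nearest to $v(x,t)$ has $|u_1-t|\le2\theta$. So the best center of this sphere belongs to $C_0$. Some label is within $\theta/2$ of $t^*$. Every label farther than $\theta$ from $t^*$ has a value of $Q_x$ that is larger by $\Omega(\eta\theta^2)$, and this exceeds $O(\varphi^2)+\gamma$. Consequently, if $x\in V_i$ and $q_i=o_t+R_tu$, then
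\begin{equation}\label{eq:near}
|t-t^*(x)|\le\theta,\qquad \angle\bigl(u,v(x,t)\bigr)\le(1+1/d)\varphi .
\end{equation}
At most three labels satisfy the first condition, which proves (a). By the second, $V_i$ lies in a cone with apex $o_t$, at distances $1\pm6\eta$ from the apex. This proves (b). Statement (c1) follows from~\eqref{eq:near} and $\varphi+w\lesssim\theta$.

For (c2), start at a uniform point of $\Sigma_{1/2}\cap\{|x_1|\le0.8\}$, a set of volume $\Omega(V)$. Walk in direction $e_1$ with steps of length $w'$. After $O(\theta/w')$ steps, $t^*$ has grown by more than $2\theta$, so the label of the nearest center has changed. The walk stays in $\Sigma_1\cap\{|x_1|\le0.9\}$. Therefore a fraction $\gtrsim w'/\theta$ of the points $x\in\Sigma_1$ have $|x_1|\le0.9$ and a label different from that of $x'=x+w'e_1$.

Let $q,q'$ be the two nearest centers and let $t\ne t'$ be their labels. The formula for $\partial_tv$ gives $|v(x,t)-v(x,t')|\gtrsim\eta\theta$. By~\eqref{eq:near}, the directions from $x$ to $q$ and to $q'$ are within $O(\varphi+w)$ of these two vectors. So $|q-q'|\gtrsim R\eta\theta$, which proves (c2).

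\paragraph{Deriving property (c).}
For two centers $q,q'$, the function $|\cdot-q|^2-|\cdot-q'|^2$ is affine, with gradient $2(q'-q)$. It is nonpositive at $x$ if $q$ is nearest to $x$. With (c1), this gives $\ex_i(x\pm h)\lesssim\theta w$, which is at most $\gamma/2$.

Now let $x$ be as in (c2). It is within distance $w'$ of the bisector of the two centers $q=q_i$ and $q'$. With constant probability, the component of $h$ along $q'-q$ is at least $|h|/(2\sqrt d)\ge2w'$. In that event $|x+h-q|^2-|x+h-q'|^2\ge2w'|q-q'|$, so $\ex_i(x+h)\ga\theta w$.\qed

\subsection{Large dimension and remaining parameter ranges}

The next gadget adapts the spheres, labels, and projection levels of~\cite[Section~2]{HHLX26}. It stores labels in logarithmically many coordinates and tests one level at a time.

\begin{proposition}[A gadget in large dimension]\label{prop:high}
Let $k\ge9$, let $d\ge c_0L$ for a large constant $c_0$, and let $m$ be $\eps$-admissible. Put $n=\lceil D_m/8\rceil$ and $M=\lceil nm/8\rceil+2$. There is an $(n,M,m^{1/z})$-gadget of capacity $\gtrsim n^2m^{1-2/z}\eps^{-2}$.
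\end{proposition}

\begin{proof}
Let $R=m^{1/z}$ and $M'=M-2$. Note that $n\le R^2$ and $\eps R\le1$. Let $q=2^\ell\asymp(\eps R)^{-2}$, with $q$ above a large constant. Choose distinct $y_1,\dots,y_{M'}\in\{-1,1\}^{\ell'}$, where $\ell'=\lceil\log M\rceil$. The points are
\[
p_{j,i,x}=(Re_j,\ y_i,\ x,\ 1,\ 0),\qquad j\in[n],\quad i\in[M'],\quad x\in\{-1,1\}^\ell ,
\]
with $\omega=1$. They use $n+\ell'+\ell+2\le d$ coordinates and have equal norms. The $n$ centers $(Re_j,0,0,0,0)$ have cost $\la|P|$.

For $v\in\{0,1\}^\ell$, an integer $|t|\le\ell$, and vectors $\zeta_i\in\{0,1\}^n$, define the centers
\[
c^\pm=(0,\ 0,\ \pm Rv,\ \mp Rt,\ *),\qquad c^{(i)}=(\zeta_i,\ Ry_i,\ 0,\ -R\ell',\ *).
\]
Choose the last coordinates so that all centers have norm $2(\ell+\ell'+1)R$. The nearest center is then the one with the largest inner product. We have $\max_\pm\ip{p_{j,i,x}}{c^\pm}=R|\ip xv-t|$. Also, $\ip{p_{j,i,x}}{c^{(i')}}$ equals $R\zeta_{ij}$ if $i'=i$ and is negative otherwise. For $C=\{c^+,c^-\}$ and $C'=C\cup\{c^{(i)}\}_i$, it follows that
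\begin{equation}\label{eq:level}
(f_C-f_{C'})(p_{j,i,x})=G\,\zeta_{ij}\,\mathbf 1[\ip xv=t],
\end{equation}
where $G\approx R^{z-1}$ is the same for all points.

Let $W_v(x)=\prod_{b:v_b=1}x_b$. For uniform $v$, put $F_1(a)=\E_v\sum_{j,i}|\sum_xa_{jix}W_v(x)|$. Parseval's identity gives $F_1\le\sqrt{nM'}\|\cdot\|_2$. Khintchine's inequality gives $\E F_1(a)\gtrsim nM'\sqrt q$. Lemma~\ref{lem:pack}, with $F_2=0$, yields $2^{\Omega(|P|)}$ weightings $2+a$ such that $F_1(a-a')\gtrsim|P|/\sqrt q$ for any two of them.

Given such a pair, choose $v$ attaining at least the average. For this $v$, the sign $W_v(x)$ is a function of $\ip xv$. Hence some level $t$ satisfies
\[
\sum_{j,i}\Bigl|\sum_{x:\ip xv=t}(a-a')_{jix}\Bigr|\ga|P|/\sqrt q .
\]
Let $\zeta$ select either all positive or all negative inner sums, whichever contribute more. By~\eqref{eq:level}, the two weightings are separated by $\ga R^{z-1}|P|/\sqrt q\approx\eps R^z|P|$.
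\end{proof}

\paragraph{The term $k/\eps$.}
We use exponentially spaced points, as in~\cite{HHHW23}. Let $P=\{2^j:1\le j\le\lceil1/\eps\rceil\}\subseteq\R$, with $\omega_p=p^{-z}$ and $\mathcal U=\{1,2\}^P$. For distinct $u,u'$, let $p$ be the largest point where they differ. The center sets $\{0\}$ and $\{0,p\}$ give equal costs to all smaller points. They therefore separate $u$ and $u'$ by exactly one. This is a $(1,2,1)$-gadget of capacity $\lceil1/\eps\rceil$.

\paragraph{Completing the lower bound.}
We apply Lemma~\ref{lem:copy} to these gadgets. Fix an admissible $m$.
\begin{itemize}
\item If $d\le\lceil c_0L\rceil$, then $D_m\approx1$, and Proposition~\ref{prop:low} gives size $\ga kD_mN_m$.
\item If $d$ is larger and $k\ge9$, use Proposition~\ref{prop:high}. There $nm\le9k/8$, so $n,M\le k/2$. Since $N_m\le m^{1-2/z}\eps^{-2}$, we get the same bound.
\item If $d$ is larger and $k\le8$, then $\Psi(\eps)\lesssim\eps^{-2}$. Use Proposition~\ref{prop:low} with $m=1$ in a subspace of dimension $\lceil c_0L\rceil$, where $N_1\asymp\eps^{-2}$.
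\end{itemize}
Together with the gadget on the line, this shows that $\mathsf S_z(k,d,\eps/L^c)\ga k\Psi(\eps)$ for a constant $c$. If $\eps L^c\le1$, apply this with $\eps L^c$ in place of $\eps$ and use~\eqref{eq:stable}. Otherwise $\Psi(\eps)\la1$, and a dataset of $k$ distinct points suffices: for $\eps<1$, none of its points can be omitted. The same steps give $\widetilde\Omega(k/\eps)$ for $d=1$. This proves the lower bounds in Theorem~\ref{thm:main}.

\section{Upper bound in every dimension}\label{sec:upper}

The upper bound follows by iterating one size reduction. In this section $n=|X|$ and $L=\lceil\log n\rceil$, and $\la$ and $\approx$ refer to this $L$.

\begin{lemma}[One round of size reduction]\label{lem:round}
There is a constant $c$, depending only on $z$, with the following property. If $d\ge2$, $0<\eps\le1$, and $n\ge L^ck\Psi(\eps)$, then $X$ has an $L^c\eps$-coreset of at most $(1-L^{-c})n$ points.
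\end{lemma}

\paragraph{Removing the input-size dependence.}
Apply the lemma repeatedly, with accuracy parameter $\eps/L^{2c+4}$ for the current value of $L$. Each value of $L$ lasts for at most $2L^c$ rounds. The relative errors therefore sum to at most $\sum_{L\ge2}2\eps L^{-4}<\eps/4$, and the final set is an $\eps$-coreset. By~\eqref{eq:stable}, the process stops only when $n\le L^{O(1)}k\Psi(\eps)$. Since $\Psi(\eps)\le(2k/\eps)^{O(1)}$, the final size is $\widetilde O(k\Psi(\eps))$.

For $d=2$, the second branch of $N_m$ is at most $1/\eps$. This gives $\widetilde O(k/\eps)$ in the plane, and hence on the line. So Theorem~\ref{thm:main} follows from Lemma~\ref{lem:round}, which we now prove.

\subsection{Coreset construction}

The constant $c$ is chosen last, and no hidden factor depends on it. Put $N=n/k$ and $r=N^{-1/d}$. Let $\eps'=\eps/L^{c'}$ for a large constant $c'$. By~\eqref{eq:stable}, we may assume $N\ge\Psi(\eps')$. Then $N\ge1/\eps$, and~\eqref{eq:Nm} gives
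\begin{equation}\label{eq:budget}
\frac{D_m\,m^{1-2/z}}{N}\min\{s_m^2,r\}\min\{s_m^2,r^2\}\le\eps'^2\qquad\text{for all $\eps'$-admissible }m .
\end{equation}
In particular, $r^3/N\le\eps^2$.

\paragraph{Anchors and local scales.}
Let the \emph{anchors} $a_i$ be the centers of an optimal solution, with nonempty clusters $P_i$. Rescale the weights so that the optimal cost is $k$. Define
\[
\Delta_i=\Bigl(\sum_{p\in P_i}u_p\Bigr)^{-1/z},\qquad \rho(x)=\min_i\bigl(|x-a_i|+\Delta_i\bigr),\qquad \mu_p=u_p\rho(p)^z .
\]
Let $i(x)$ attain the minimum. The function $\rho$ is $1$-Lipschitz, and it plays the role of the radii of Mettu and Plaxton~\cite{MP03}. For a query $C$, let $\tau=\tau(C)\ge1$ be the least power of two with $\cost_z(X,C)\le\tau k$. Put $R_p=1+\dist(p,C)/\rho(p)$. The triangle inequality gives
\begin{equation}\label{eq:sums}
\sum_p\mu_p\lesssim k,\qquad \sum_p\mu_pR_p^z\lesssim\tau k,\qquad \sum_i\bigl(\dist(a_i,C)/\Delta_i\bigr)^z\lesssim\tau k .
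\end{equation}

At least half of the points satisfy $\mu_p\lesssim1/N$. Call such a point \emph{inner} if $\rho(p)\le n^3\Delta_{i(p)}$, and \emph{outer} otherwise. Let $Y$ be the larger of these two sets, so that $|Y|\ge n/4$. We change weights only in $Y$, and speak of the \emph{inner case} or the \emph{outer case}. In the outer case with $d=2$, regard $X$ as a subset of $\R^3$ and reset $d=3$ and $r=N^{-1/3}$. The outer case uses only $1/N\le\eps$ and $r^3/N\le\eps^2$, and both remain true.

The \emph{ring} of an inner point $p$ is the pair $(i,\varrho)$ with $i=i(p)$, $\varrho\in\{2^j\Delta_i:j\ge0\}$, and $\varrho/2<\rho(p)\le\varrho$. There are $O(kL)$ rings. For an outer point, \eqref{eq:sums} gives
\begin{equation}\label{eq:outer}
\dist(p,C)\le\rho(p)\bigl(1+O((\tau k)^{1/z}n^{-3})\bigr).
\end{equation}
Call a query \emph{moderate} if $\tau\le N^z$. For moderate queries, $R_p\lesssim n$ for all $p$, and the error term in~\eqref{eq:outer} is $O(n^{-2})$.

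\paragraph{Groups.}
Fix a large constant $c''$. We are in the \emph{low-dimensional regime} if $r\le L^{-c''}$, which implies $d\le L$. Otherwise we are in the \emph{high-dimensional regime}, where $r\approx1$. A \emph{group} is a set $T\subseteq Y$ of one of three kinds. Each group carries a nonzero signed measure $\nu_T$ supported on $T$.
\begin{itemize}
\item In the low-dimensional regime, $T$ may consist of $d+3$ points of a ball $B(p,\rho(p)/16)$. Then $\nu_T$ annihilates all affine functions and $\rho^z$. In the inner case we also require $\operatorname{diam}T\le L^{c''}r\rho(p)$.
\item In the high-dimensional inner case, $T$ is a pair of points of one ring, and $\nu_T$ annihilates constants.
\item In the outer case, $T$ may be any pair of points, and then $\nu_T$ annihilates $\rho^z$.
\end{itemize}
Such a measure exists because there are more points than equations. Scale it so that $|\nu_T(p)|\le u_p$ on $T$, and $\nu_T(p)=-u_p$ for some $p$.

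In the inner case, assign each group to the ring $(i,\varrho)$ of one of its points. Then $T\subseteq B(a_i,2\varrho)$, $\rho\asymp\varrho$ on $T$, and $\operatorname{diam}T\la r\varrho$. All values $R_p$ on $T$ are comparable to their maximum $R_T$. Since $\nu_T$ annihilates constants,
\begin{equation}\label{eq:sup}
|\nu_T(f_C)|\la rR_T^{z-1}\mu_T,\qquad\text{where }\mu_T=\sum_{p\in T}\mu_p\la1/N .
\end{equation}
The next lemma gains a second factor of $r$ on average.

\begin{lemma}[A distribution of nearly affine groups]\label{lem:groups}
There is a distribution on groups such that $\Pr[p\in T]\la1/n$ for every $p$, and every moderate query satisfies
\[
\E\bigl[R_T|\nu_T(f_C)|\bigr]\la\frac{\tau r^2}{N}\quad\text{(inner case)},\qquad
\E\bigl[\nu_T(f_C)^2\bigr]\la\frac{r^3}{N^2}\quad\text{(outer case)}.
\]
\end{lemma}

\noindent\rule{\linewidth}{0.4pt}\\
\textbf{Algorithm 1. One round of size reduction}
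\begin{enumerate}\setlength{\itemsep}{0pt}
\item Draw $J\approx n$ independent groups $T_j$ from Lemma~\ref{lem:groups}, and independent uniform signs $\xi_j$.
\item Keep $T_j$ if it is disjoint from all previously kept groups.
\item Return the weights $u+\sum_{j\text{ kept}}\xi_j\nu_{T_j}$.
\end{enumerate}
\noindent\rule{\linewidth}{0.4pt}

\medskip
The new weights are nonnegative. Choose $J\le n$ small enough that each group is kept with conditional probability at least $1/2$. A kept group with $\xi_j=1$ loses a point. The expected number of such groups is at least $J/4$, so with probability at least $1/7$ there are at least $J/8$ of them. The error for a query $C$ is $\sum_{j\text{ kept}}\xi_j\nu_{T_j}(f_C)$. To prove Lemma~\ref{lem:round}, it remains to show that with probability $9/10$ this error is $\la\eps\tau k$ in absolute value for all $C$. We do so in Section~\ref{sec:error}.

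\subsection{Proof of Lemma~\ref{lem:groups}: convexity and minimax}

For a convex function $G$ with a chosen subgradient $G'$, write
\[
\mathrm{gap}_G(x,y)=G(y)-G(x)-\ip{G'(x)}{y-x}\ge0 .
\]
The following lemma is the functional form of Dudley's approximation~\cite{Dud74}, proved with Minty's map~\cite{Min62}.

\begin{lemma}[Cells of a convex function]\label{lem:minty}
Let $G$ be convex on a ball of radius $t$ in $\R^e$, with $|G'|\le\Lambda$. For $0<b\le1$, the ball can be partitioned into $O(1/b)^e$ classes, within each of which $|x-y|\le bt$ and $\mathrm{gap}_G(x,y)\le b^2\Lambda t$.
\end{lemma}

\begin{proof}
Rescale so that $t=\Lambda=1$. Partition the ball of radius two into sets of diameter at most $b$, and classify $x$ by the set containing $x+G'(x)$. Within a class, $|x-y|^2+2\ip{G'(y)-G'(x)}{y-x}\le b^2$. The inner product is at least $\mathrm{gap}_G(x,y)$.
\end{proof}

In the high-dimensional regime, take the uniform distribution on $\Omega(n)$ disjoint pairs. These exist because there are only $O(kL)$ rings. As $r\approx1$, the two bounds of Lemma~\ref{lem:groups} follow from~\eqref{eq:sums} and~\eqref{eq:outer}. We turn to the low-dimensional regime.

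\paragraph{Reduction to one group.}
Define the \emph{score} of $T$ against $C$ as $NR_T|\nu_T(f_C)|/(\tau r^2)$ in the inner case, and as $N^2\nu_T(f_C)^2/r^3$ in the outer case. We prove the following statement.
\begin{quote}
For every finitely supported distribution of moderate queries and every $Y'\subseteq Y$ with $|Y'|\ge n/8$, some group in $Y'$ has expected score $\la1$.
\end{quote}
Repeating this gives a family of $\lceil n/(16(d+3))\rceil$ disjoint groups with average expected score $\la1$. There are finitely many such families. By the minimax theorem and compactness, some distribution on families has expected average score $\la1$ against every moderate query. A uniform group from a random family then proves the lemma.

Fix the query distribution, and let $\kappa(B)=\E|C\cap B|$. This measure has mass at most $k$. We first discard some points of $Y'$ and define numbers $\kappa_p$.

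In the inner case, put $W_p=N\mu_pR_p^z/\tau$ and $\kappa_p=1$. By~\eqref{eq:sums}, after discarding at most $n/16$ points we have $\E W_p\lesssim1$ on $Y'$.

In the outer case, put
\[
U_p=\{x:\ |x-p|\le2\rho(p),\ \rho(x)\ge\rho(p)/n^2\},\qquad \kappa_p=\min\{1,\kappa(U_p)\}.
\]
If $C\cap U_p=\emptyset$, then
\begin{equation}\label{eq:untouched}
f_C(p')=(1\pm O(n^{-2}))\rho(p')^z\qquad\text{for all }p'\in Y\cap B(p,\rho(p)/16).
\end{equation}
The upper bound is~\eqref{eq:outer}. For the lower bound, a center $x$ with $|x-p'|<\rho(p')$ must have $\rho(x)<\rho(p)/n^2$, and $|x-p'|\ge\rho(p')-\rho(x)$. Let $\bar r=L^{c''}r\le1$. If two points of $Y'$ have $\kappa_p\le\bar r^3$, then by~\eqref{eq:untouched} they form a pair of expected score $\la1$, and we are done. Otherwise, discard the one such point, if there is one.

In both cases we now have $|Y'|\gtrsim n$ and $\kappa_p\ge\bar r^d$ on $Y'$.

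\paragraph{A ball with many points and few centers.}
For $p\in Y'$, consider the powers of two in $[\rho(p)/n^3,\rho(p)/16]$. Let $t(p)$ be the largest of them with $\kappa(B(p,2t))\le1$. If there is none, let $t(p)$ be the smallest of them, and call it \emph{tiny}. For each $t$, take a maximal $t$-separated subset of $\{p:t(p)=t\}$, and let $\mathcal N$ be the union of these subsets. We claim that
\[
\sum_{p\in\mathcal N}\kappa_p\le2^{O(d)}kL .
\]
If $t(p)\le\rho(p)/32$, then $\kappa(B(p,4t(p)))>1$. A location $x$ lies in at most $2^{O(d)}L$ of these balls, because $\rho(p)\asymp\rho(x)$ leaves $O(L)$ values of $t$. Now consider the points with $t(p)>\rho(p)/32$. In the inner case each ring contains at most $2^{O(d)}$ of them. In the outer case, $x\in U_p$ forces $\rho(x)/3\le\rho(p)\le n^2\rho(x)$, so $x$ lies in at most $2^{O(d)}L$ of their sets $U_p$. This proves the claim.

The balls $B(p,t(p))$ with $p\in\mathcal N$ cover $Y'$. So one of them, $B=B(p,t)$, contains a set $Z\subseteq Y'$ with
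\begin{equation}\label{eq:Z}
|Z|\ge\frac{\kappa_pN}{2^{O(d)}L}\ge\frac{L^{c''d}}{2^{O(d)}L}.
\end{equation}
Write $\rho=\rho(p)$, and let $p^*$ have the largest weight $u^*$ in $Z$. If $t$ is tiny, any $d+3$ points of $Z$ form a group with $|\nu_T(f_C)|\la n^{-3}\mu_{p^*}R_{p^*}^{z-1}$, and its expected score is $\la1$. So assume that $\kappa(B(p,2t))\le1$.

\paragraph{Averaging the convex parts.}
For a query $C$, let $C_B$ consist of the centers that are nearest to some point of $B$. Put $C_B'=C_B\cap B(p,2t)$ and $\Lambda=(R_p\rho)^{z-1}$. For $q\in C_B$, the function $|\cdot-q|^z$ is convex and $O(\Lambda)$-Lipschitz on $B$. If $q\notin C_B'$, its Hessian on $B$ has norm $O(\Lambda/t)$. For a large constant $K_0$, the functions
\[
g_1(x)=\frac{K_0\Lambda}{t}|x-p|^2+\sum_{q\in C_B'}|x-q|^z,\qquad g_2(x)=\max_{q\in C_B}\bigl(g_1(x)-|x-q|^z\bigr)
\]
are therefore convex on $B$, with subgradients of norm $O(\Lambda(1+|C_B'|))$. Also $f_C=g_1-g_2$ on $B$. Put $g_C=g_1+g_2$. For a group $T\subseteq Z$ of $d+3$ points and any $x\in T$, the measure $\nu_T$ annihilates the tangents of $g_1$ and $g_2$ at $x$. Hence
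\begin{equation}\label{eq:gap}
|\nu_T(f_C)|\le u^*\sum_{y\in T}\mathrm{gap}_{g_C}(x,y).
\end{equation}
The right side is linear in $g_C$ and its subgradient. Define the convex function
\[
G=\E\Bigl[\frac{NR_pu^*}{\tau}\,g_C\Bigr]\quad\text{(inner case)},\qquad
G=\E\bigl[\mathbf 1[C\cap U_p\ne\emptyset]\,Nu^*g_C\bigr]\quad\text{(outer case)},
\]
with the averaged subgradient. In both cases $|G'|\lesssim\kappa_p/\rho$. In the inner case this holds because $|G'|\lesssim\E[W_{p^*}(1+|C_B'|)]/\rho$, and $W_{p^*}\lesssim1$ whenever $C_B'\ne\emptyset$. In the outer case it holds because $R_p\lesssim1$ and $B(p,2t)\subseteq U_p$, so that $\E|C_B'|\le\kappa_p$.

By~\eqref{eq:Z}, for large $c''$ we can apply Lemma~\ref{lem:minty} with some $b\asymp|Z|^{-1/d}$ for which one class contains $d+3$ points of $Z$. Call this set $T$.

In the inner case $b\lesssim L^{1/d}r$, so $T$ meets the diameter requirement. By~\eqref{eq:gap}, its expected score is $\la b^2/r^2\la1$.

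In the outer case, the diameter bound gives $N|\nu_T(f_C)|\la b$. Combining this with~\eqref{eq:gap} and~\eqref{eq:untouched}, we obtain
\[
N^2\,\E\,\nu_T(f_C)^2\la\kappa_pb^3+n^{-4}\la(\kappa_p/|Z|)^{3/d}+n^{-4}\la r^3 .
\]
The middle step uses $d\ge3$. This proves Lemma~\ref{lem:groups}.\qed

\subsection{Covering the queries}

In the inner case, the \emph{level} of a ring $(i,\varrho)$ under a query $C$ is the least power of two $R\ge1$ with $\dist(a_i,C)\le4R\varrho$. The groups assigned to such a ring have $R_T\asymp R$. A moderate query has \emph{type} $(\tau,R,\cQ)$ if $\tau=\tau(C)$ and $\cQ\ne\emptyset$ is its set of rings of level $R$. Each moderate query has $O(L)$ types. By~\eqref{eq:sums} and a geometric sum over $\varrho$ when $R\ge2$, and by the total number of rings when $R=1$,
\begin{equation}\label{eq:Q}
|\cQ|\la\tau k/R^z,\qquad R^z\lesssim\tau k .
\end{equation}
Let $Y_\cQ$ be the union of the groups assigned to rings in $\cQ$. Two queries of one type are \emph{$\delta$-close} if their distances to each $p\in Y_\cQ$ differ by at most $\delta\rho(p)$. In the outer case there is a single type, with $R=1$ and with $Y$ in place of $Y_\cQ$.

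\begin{lemma}[Covering the queries of one type]\label{lem:cover}
For $1/n\le\delta\le1$, the queries of one type can be partitioned into at most $2^H$ classes of pairwise $\delta$-close queries, where $H$ satisfies all of the following.
\begin{enumerate}
\item[(i)] $H\la k\min\{d,R^2/\delta^2\}$.
\item[(ii)] In the inner case, $H\la k(|\cQ|+\delta^{-2})$.
\item[(iii)] In the inner case with $R\ge2$, $H\la d|\cQ|(K_1/\delta)^{(d-1)/2}$, for an absolute constant $K_1\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to give one partition for each bound. For (i) and (ii) we use the subspace technique of~\cite{SW18,CLSS22,HLW24}. Fix a center $q$, and let $p_0\in X$ be nearest to it. Start with an affine subspace $F=F_0$ containing $p_0$, and write $x_F$ for the projection of $x$ onto $F$. While some $p\in X$ satisfies
\[
|\ip{p-p_F}{q-q_F}|>b\,|p-p_F|\,|q-p_0|,
\]
replace $F$ by the affine span of $F$ and $p$. Each step lowers $|q-q_F|^2$ by more than $b^2|q-p_0|^2$, so there are at most $b^{-2}$ steps. At the end, since $|q-p_0|\le|q-p|$, every $p\in X$ satisfies
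\[
\Bigl|\,|p-q|-\sqrt{|p-q_F|^2+|q-q_F|^2}\,\Bigr|\le2b\dist(p,F_0).
\]
At a point $p\in Y_\cQ$, we may truncate all distances at $O(R\rho(p))$. If $F_0=\{p_0\}$, then $\dist(p,F_0)\le2|p-q|$, so $b\asymp\delta/R$ gives truncated error at most $\delta\rho(p)/4$. If $F_0$ is spanned by $p_0$ and the anchors of $\cQ$, then $\dist(p,F_0)\lesssim\rho(p)$, so $b\asymp\delta$ suffices.

There are $n^{O(e+1)}$ choices for $F$ of dimension $e\le d$. For fixed $F$, the expression under the square root is affine in the $e+1$ parameters $q_F$ and $|q_F|^2+|q-q_F|^2$. Rounding the truncated roots to multiples of $\delta\rho(p)/4$ compares these expressions with $n^{O(1)}$ thresholds. The resulting hyperplane arrangement has $n^{O(e+1)}$ faces. So one center is described by $O((e+1)L)$ bits, which proves (i) and (ii).

For (iii), we show that $O(1/\delta)^{(d-1)/2}$ centers of $C$ serve the ball $B(a_i,2\varrho)$ of a ring in $\cQ$ with additive error $O(\delta\varrho)$. Describing only these centers, with $O(dL)$ bits each, then proves (iii).

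Rescale the ball to be the unit ball. All centers then have norm at least two. Cover the unit sphere by $2^{O(d)}$ charts $y(\xi)=\xi+\sqrt{1-|\xi|^2}\,v$, where $|v|=1$, $\xi\perp v$, and $|\xi|\le1/2$. For a large constant $K_0$, the functions $G_q(\xi)=K_0|\xi|^2-|y(\xi)-q|$ are convex and $O(1)$-Lipschitz. Apply Lemma~\ref{lem:minty} in dimension $d-1$ to $G=\max_{q\in C}G_q$, with $b=\sqrt\delta$. As the subgradient, use the gradient of a maximizing $G_q$. From each class choose one point and keep its maximizing center $q$. Since $G_q$ lies above its tangent, $G_q\ge G-O(\delta)$ on that class.

The kept set $C'$ thus satisfies $\dist(y,C')\le\dist(y,C)+O(\delta)$ on the sphere. For $x$ inside the ball, the segment from $x$ to its nearest center crosses the sphere at a point $y$. Then
\[
\dist(x,C')\le|x-y|+\dist(y,C)+O(\delta)=\dist(x,C)+O(\delta).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}: error analysis}\label{sec:error}

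\paragraph{Expensive queries.}
Suppose $\tau>N^z$. The kept groups are disjoint. In the inner case, \eqref{eq:sup}, \eqref{eq:sums}, and H\"older's inequality bound the error by $\la\sum_p\mu_pR_p^{z-1}\lesssim\tau^{1-1/z}k$. In the outer case, \eqref{eq:outer} bounds it by $O(k+\tau k^2/n^3)$. Both bounds are $\la\tau k/N\le\eps\tau k$. From now on, queries are moderate.

\paragraph{Chaining.}
For a function $\phi$ on groups, put $\mathcal Z(\phi)=\sum_{j\text{ kept}}\xi_j\phi(T_j)$. This is a martingale whose increments have conditional variance at most $\E\phi^2$. By Freedman's inequality, for $H\ge1$,
\begin{equation}\label{eq:freedman}
|\mathcal Z(\phi)|\lesssim\sqrt{nH\,\E\phi^2}+H\|\phi\|_\infty
\end{equation}
except with probability $2e^{-H}$.

Fix a type. In the outer case let $\phi_C(T)=\nu_T(f_C)$. In the inner case use the same formula for groups assigned to $\cQ$, and let $\phi_C(T)=0$ otherwise. It suffices to show that $|\mathcal Z(\phi_C)|\la\eps\tau k$ for every type and every query of that type.

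By~\eqref{eq:sums}, $\sum_{p\in Y_\cQ}\mu_p\lesssim\tau k/R^z$. If $C$ and $C'$ are $\delta$-close, then
\begin{equation}\label{eq:close}
|\phi_C(T)-\phi_{C'}(T)|\lesssim\delta R^{z-1}\mu_T,\qquad |\mathcal Z(\phi_C-\phi_{C'})|\lesssim\delta\tau k/R .
\end{equation}
If $\eps R>1$, then~\eqref{eq:sup} already gives $|\mathcal Z(\phi_C)|\la\tau k/R\le\eps\tau k$. Otherwise, consider the scales $\delta=1,1/2,1/4,\dots$ that satisfy
\begin{equation}\label{eq:range}
\delta/R\ge\eps .
\end{equation}
At each scale, fix one representative from every class of Lemma~\ref{lem:cover}. Write $\phi_C$ as a telescoping sum along the representatives of its classes. By~\eqref{eq:close}, the remainder after the last scale contributes $O(\eps\tau k)$. We call the other $O(L)$ terms \emph{links}. A link at scale $1$ is a single function $\phi_{C'}$. A link at a finer scale $\delta$ is the difference of the functions of two $3\delta$-close queries.

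The logarithm of the number of links at scale $\delta$ obeys the bounds of Lemma~\ref{lem:cover}. In the inner case there are $n^{O(|\cQ|)}$ types with a given value of $|\cQ|$, and each bound in that lemma is $\ga|\cQ|$. A union bound therefore shows that, with probability $9/10$, inequality~\eqref{eq:freedman} holds for all links of all types, with an $H$ that obeys (i)--(iii). It remains to bound the right side of~\eqref{eq:freedman} by $\la\eps\tau k$.

\paragraph{The outer case.}
A link at scale $\delta$ has $\|\phi\|_\infty\la\delta/N$. By Lemma~\ref{lem:groups}, $\E\phi^2\la\min\{\delta^2,r^3\}/N^2$. In the low-dimensional regime $H\la k$, so
\[
|\mathcal Z(\phi)|/k\la\sqrt{r^3/N}+1/N\lesssim\eps .
\]
In the high-dimensional regime $H\la k/\delta^2$ and $1/N\la\eps^2$. By~\eqref{eq:range}, $|\mathcal Z(\phi)|/k\la N^{-1/2}+1/(\delta N)\la\eps$.

\paragraph{The inner case.}
By Lemma~\ref{lem:groups}, \eqref{eq:sup}, and~\eqref{eq:close}, a link at scale $\delta$ satisfies
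\[
\|\phi\|_\infty\la\frac{R^{z-1}}{N}\min\{\delta,r\},\qquad \E|\phi|\la\frac{\tau}{NR}\min\{\delta,r^2\}.
\]
Since $\E\phi^2\le\|\phi\|_\infty\E|\phi|$, inequality~\eqref{eq:freedman} becomes
\[
\frac{|\mathcal Z(\phi)|}{\tau k}\la\sqrt{\mathsf A\mathsf B}+\mathsf B,\qquad
\mathsf A=\frac{\min\{\delta,r^2\}}{R},\qquad \mathsf B=\frac{R^{z-1}\min\{\delta,r\}H}{\tau kN}.
\]

\emph{The low-dimensional regime.} Put $m=\min\{k,R^z,(K_1/\delta)^{(d-1)/2}\}$. By Lemma~\ref{lem:cover}(i), (iii) and~\eqref{eq:Q}, $H\la\tau km/R^z$. We have $R\ge m^{1/z}$ and $\delta\le K_1s_m^2$. So~\eqref{eq:range} shows that $m$ is $\eps'$-admissible. Moreover,
\[
\mathsf A\la\mathsf A_m:=m^{-1/z}\min\{s_m^2,r^2\},\qquad \mathsf B\la\mathsf B_m:=m^{1-1/z}\min\{s_m^2,r\}/N .
\]
By~\eqref{eq:budget}, $\mathsf A_m\mathsf B_m\le\eps'^2$. If $s_m\ge r$, then $m\le r^{1-d}=Nr$, so $\mathsf B_m\le\mathsf A_m$. If $s_m<r$, then $\mathsf A_m\ge\eps'$ by admissibility. In both cases $\mathsf B_m\le\eps'$, as required.

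\emph{The high-dimensional regime.} By Lemma~\ref{lem:cover}(i), (ii) and~\eqref{eq:Q},
\[
\frac\delta R\,\mathsf B\la\frac{R^{z-2}}{\tau N}\min\{d,\ R^2,\ \tau k/R^z\}\lesssim\frac{D_m\,m^{1-2/z}}{N},\qquad m=\min\{k,\max\{1,R^z/\tau\}\}.
\]
For the second inequality, note that the middle expression is at most $1/N$ if $R^z\le\tau$. Otherwise $m\asymp R^z/\tau$, and we use $R^2\ge m^{2/z}$. By~\eqref{eq:range}, $m\le R^z\le\eps^{-z}\le N^z$. Hence $s_m\ge r^{2z}\approx1$, and $m$ is $\eps'$-admissible if $c'$ is large enough. Now~\eqref{eq:budget} gives $(\delta/R)\mathsf B\la\eps^2$. Since $\mathsf A\le\delta/R$ and $\delta/R\ge\eps$, both $\sqrt{\mathsf A\mathsf B}$ and $\mathsf B$ are $\la\eps$.

This proves Lemma~\ref{lem:round} and completes the proof of Theorem~\ref{thm:main}.\qed

\section*{AI methodology}

The results and the text of this paper were produced by an AI system. The proofs have not been checked by a human referee.

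\appendix
\section{Auxiliary results}\label{app}

We use the following standard results. All their constants are absolute.

\begin{lemma}[Khintchine's and Talagrand's inequalities]
Let $a$ be uniform in $\{-1,1\}^N$. Then $\E|\ip ax|\ge\|x\|_2/\sqrt3$ for every $x\in\R^N$. If $F:\R^N\to\R$ is convex and $\Lambda$-Lipschitz, then $\Pr[|F(a)-\E F(a)|\ge t]\le O(1)\,e^{-\Omega(t^2/\Lambda^2)}$ for all $t>0$~\cite{Tal95}.
\end{lemma}

\begin{lemma}[Freedman's inequality~\cite{Fre75}]
Suppose a martingale starts at zero, its increments are bounded by $b$ in absolute value, and their conditional variances sum to at most $v$. Then its final value $Z$ satisfies $\Pr[|Z|\ge t]\le2\exp(-t^2/(2v+2bt))$ for all $t>0$.
\end{lemma}

\begin{lemma}[Markov's polynomial inequality]
A real polynomial $Q$ of degree $\ell$ satisfies $|Q'(0)|\le2\ell^2\max_{[0,1]}|Q|$.
\end{lemma}

\begin{lemma}[Gilbert--Varshamov bound]
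For all integers $q\ge2$ and $B\ge1$, there are $q^{\Omega(B)}$ words in $[q]^B$ that pairwise differ in at least $\lceil B/4\rceil$ positions.
\end{lemma}

\end{document}
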